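# Stability of Relative Temporal-Difference Learning with Finitely Many Reference States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relative temporal-difference (RTD) learning subtracts an average of the current value estimate from each temporal difference. With linear function approximation, the mean flow is known to be stable when this average is taken under the steady-state distribution. This paper determines how many states the average must contain. For RTD(0) with $d$ basis functions, discount factor $\gamma\in(0,1)$ and a fixed baseline weight, the number of randomly sampled reference states that is necessary and sufficient in the worst case is of order $d^{(2/\pi)\arcsin\gamma}$. If the reference states and their weights may be designed, the order is the square root of this. For reversible chains the two orders are $\log^2 d$ and $\log d$. The results extend to RTD($\lambda$), and the worst-case probability of instability is identified up to constants for every sample size and baseline weight.

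**Keywords:** reinforcement learning; temporal-difference learning; maximal inequalities.

## 1 Introduction

Let $Z_n=(X_n,U_n)$ be the state–action process of a finite Markov decision process under a fixed randomized stationary policy. It is a Markov chain on a finite set $\mathsf Z$, with transition matrix $P$ and steady-state pmf $\varpi$. Given a cost $c$ and a discount factor $\gamma$, policy evaluation asks for an approximation of
$$Q(z)=\sum_{n\ge0}\gamma^n\,\mathsf E[c(Z_n)\mid Z_0=z].$$
We consider approximations $Q^\theta=\theta^\top\psi$ with basis $\psi:\mathsf Z\to\mathbb R^d$. The mean of a function $g$ under a pmf $\mu$ is written $\mu(g)$, and $\bar\psi=\varpi(\psi)$.

### 1.1 Relative TD methods

The on-policy RTD($\lambda$) algorithm with baseline pmf $\mu$ and weight $\delta>0$ is
$$
\begin{aligned}
\theta_{n+1}&=\theta_n+\alpha_{n+1}\big[c(Z_n)+\gamma Q^{\theta_n}(Z_{n+1})-Q^{\theta_n}(Z_n)-\delta\,\mu(Q^{\theta_n})\big]\zeta_n,\\
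\zeta_{n+1}&=\lambda\gamma\zeta_n+\psi(Z_{n+1}).
\end{aligned}
$$
Throughout, $\gamma,\lambda\in[0,1]$ and $\lambda\gamma<1$. Put
$$\ell(w)=\frac{1-\gamma w}{1-\lambda\gamma w},\qquad \mathcal L=\ell(P),\qquad \kappa=\frac{\delta}{1-\lambda\gamma}.$$
The mean flow is linear, with matrix
$$\bar A(\mu)=-B-\kappa\,\bar\psi\,\mu(\psi)^\top,\qquad B_{jk}=\langle\psi_j,\mathcal L\psi_k\rangle, \tag{1}$$
where the inner product is that of $L^2(\varpi)$. In this paper stability always refers to the mean flow, and means that $\bar A(\mu)$ is Hurwitz.

### 1.2 Reference states

Sakha, Kamalapurkar and Meyn [13] proved that $\mu=\varpi$ gives stability for every weight, while other baselines can fail. Classical relative value iteration lies at the opposite extreme: its baseline is the value at one reference state. How many reference states does it take to inherit the stability of $\varpi$?

We study two versions of this question. A *sampled* baseline is the empirical pmf of $m$ steady-state observations, frozen before learning begins. A *designed* baseline is any pmf supported on $m$ points.

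The proof in [13] shows that $\bar A(\varpi)$ is negative definite. This property survives if $\mu(\psi)$ is close to $\bar\psi$ in the norm defined by the inverse covariance of the basis, which takes order $d$ samples. It turns out that stability takes fewer.

**Contributions** For a fixed weight $\delta$, we find the worst-case number of reference states up to constants. For $\lambda=0$ and $0<\gamma<1$ the orders are:

| | Sampled baseline | Designed baseline |
|---|---|---|
| All chains | $d^{(2/\pi)\arcsin\gamma}$ | $d^{(1/\pi)\arcsin\gamma}$ |
| Reversible chains | $\log^2d$ | $\log d$ |

The upper bounds require no assumption on the scaling or the tails of the basis. They remain valid with $d$ replaced by $1+\log\operatorname{cond}\bar A(\varpi)$. The lower bounds show that no fixed number of reference states suffices in general, however the states are chosen, even for on-policy learning from independent observations.

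**Literature** Reference functions entered Q-learning in [1] for average cost, and in [6] for discounted cost. Both papers analyze tabular algorithms. Stability of on-policy linear TD learning is due to [15]. The closest prior work is [13], which treats $\mu=\varpi$, its running estimate, and a general $\mu$ with sufficiently small weight.

The difficulty of choosing a reference under function approximation is discussed in [16], where the first observed feature vector is one candidate. The algorithm of [10] instead averages over fresh mini-batches. Rank-one perturbation methods are applied to tabular off-policy differential TD learning in [4, 2]. In particular, [2] uses a determinant identity like (7) below to study stability as the weight varies. We are not aware of earlier bounds on the number of reference states.

The proofs borrow from several other areas. The chaining argument, and the logarithmic example that shows it is sharp, follow the Rademacher–Menshov theory of orthogonal series [11]. Lemma A.2 is a resolvent counterpart of the power-type estimates for nested Galerkin approximations in [8, 9], and power weights are used for counterexamples in [9]. Our lower bound also uses the spectral representation of fractional Brownian motion [12] and the graded diagonal scaling of [7].

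**Organization** Section 2 states the results, Section 3 illustrates them, and Section 4 concludes. All proofs are in the Appendix.

## 2 Main Results

A *model* is a finite chain together with a basis. Every finite chain arises from a decision process with one action. We use the following assumptions.

**(A0)** $P$ is irreducible and aperiodic.

**(A1)** $\varpi(\psi\psi^\top)>0$.

**(A2)** For some $r\in[0,1]$ with $\gamma r<1$, we have $\|Pg\|\le r\|g\|$ in $L^2(\varpi)$ whenever $\varpi(g)=0$.

When $\gamma<1$, every chain satisfies (A2) with $r=1$. The upper bounds need only the following consequence of (A2), in which $\tau>0$ and $0\le b<1/2$.

**(A2$^\bullet$)** For every complex-valued $g$ with $\varpi(g)=0$,
$$\operatorname{Re}\langle g,\mathcal Lg\rangle\ge\|g\|^2/\tau,\qquad |\operatorname{Im}\langle g,\mathcal Lg\rangle|\le\tan(\pi b)\operatorname{Re}\langle g,\mathcal Lg\rangle .$$

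**Proposition 2.1 (Sector angle).** *Assumption (A2) implies (A2$^\bullet$) with*
$$\tau=\frac{1-\lambda\gamma r}{1-\gamma r},\qquad b=\frac1\pi\arcsin\frac{(1-\lambda)\gamma r}{1-\lambda\gamma^2r^2}. \tag{2}$$
*If $P$ is also reversible, one may take $b=0$ with the same $\tau$.*

The results are expressed in terms of
$$\kappa_*=\frac{\kappa^2}{\ell(1)+\kappa}=\frac{\delta^2}{(1-\lambda\gamma)(1-\gamma+\delta)},\qquad 
\Lambda_b(t)=\begin{cases}t^b,&b>0,\\ 1+\log t,&b=0,\end{cases}$$
and the effective dimension $D=\min\{d,\ 1+\log\operatorname{cond}\bar A(\varpi)\}$.

### 2.1 Sampled baselines

Say that a random pmf $\mu$ has *effective sample size* $m$ if
$$\mathsf E\big[(\mu(g)-\varpi(g))^2\big]\le \operatorname{Var}_\varpi(g)/m\qquad\text{for all }g:\mathsf Z\to\mathbb R. \tag{3}$$
This holds for the empirical pmf of $m$ independent draws from $\varpi$. If (A2) holds with $r<1$, summing autocovariances shows that it also holds for a stationary trajectory of length $n$, with $m=n(1-r)/(1+r)$.

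**Theorem 2.2 (Stability).** *Suppose (A0), (A1) and (A2$^\bullet$) hold, and $\mu$ has effective sample size $m$. Then*
$$\mathsf P\{\bar A(\mu)\text{ is not Hurwitz}\}\le C\,\frac{\kappa_*\tau\,\Lambda_b(D)^2}{m},$$
*where $C$ depends only on $b$.*

If $r<1$, the values $\tau=1/(1-r)$ and $b=\pi^{-1}\arcsin r$ are admissible for all $\gamma$ and $\lambda$. For fixed $\lambda<1$ the sufficient sample size then stays bounded as $\gamma\uparrow1$.

For the converse, fix $\gamma,\lambda,r$ and define $b$ by (2). Let $\mu$ be the empirical pmf of $m$ independent draws from $\varpi$. Let $\mathcal U(d,m)$ be the supremum of $\mathsf P\{\bar A(\mu)\text{ is not Hurwitz}\}$ over all models with $d$ basis functions that satisfy (A0)–(A2).

**Theorem 2.3 (Sharp sample size).** *There are constants $c,C>0$, depending only on $\gamma,\lambda,r$, such that the following hold.*

(i) *For all $d\ge3$, $m\ge1$ and $\delta>0$,*
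$$c\min\Big\{1,\frac{\kappa_*\Lambda_b(d)^2}{m}\Big\}\le\mathcal U(d,m)\le C\min\Big\{1,\frac{\kappa_*\Lambda_b(d)^2}{m}\Big\}.$$

(ii) *If $\delta$ is fixed, $d\to\infty$ and $m=o(\Lambda_b(d)^2)$, then $\mathcal U(d,m)\to1$.*

### 2.2 Designed baselines

Freedom to choose the reference states saves exactly a square root.

**Theorem 2.4 (Sharp support size).**

(i) *Under (A0), (A1) and (A2$^\bullet$), there is a pmf $\mu$ supported on at most $C(1+\kappa_*\tau)\Lambda_b(D)$ points for which $\bar A(\mu)$ is Hurwitz. The constant $C$ depends only on $b$.*

(ii) *Fix $\gamma,\lambda,r$ and define $b$ by (2). There is $c>0$ with the following property. For every $d\ge3$ and $\delta>0$, some model with $d$ basis functions satisfies (A0)–(A2) and is unstable for every pmf supported on at most $c\,\Lambda_b(d)/(1+\kappa_*^{-1/2})$ points.*

The instability in Theorems 2.3 and 2.4 is strict: there is an eigenvalue with positive real part. The examples also have a basis with positive definite covariance, which is the stronger rank condition used in [13].

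When $r=0$ the examples have independent observations, and so are reversible. Hence both theorems hold within the class of reversible chains with $b=0$. This gives the second row of the table in Section 1.

## 3 Examples

### 3.1 A single basis function

Take independent observations and one basis function, with unit variance and mean $(\ell(1)+\kappa)^{-1/2}$. Then (1) becomes
$$-\bar A(\mu)=2+\sqrt{\kappa_*}\,\big(\mu(\psi)-\bar\psi\big).$$
Stability is lost when the baseline underestimates the mean by $2/\sqrt{\kappa_*}$. This explains the factor $\kappa_*/m$.

The examples in the Appendix place $d$ such conditions on $d$ separate time scales. The flow is unstable if any one of them fails.

### 3.2 Values of the exponent

By (2), a sampled baseline needs order $d^{2b}$ states in the worst case, with the following exponents.

| $\gamma$ | $\lambda$ | $r$ | $2b$ |
|---|---|---|---|
| $0.5$ | $0$ | $1$ | $1/3$ |
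| $0.9$ | $0$ | $1$ | $\approx0.71$ |
| $0.99$ | $0$ | $1$ | $\approx0.91$ |
| $0.9$ | $0.9$ | $1$ | $\approx0.22$ |
| $1$ | $0$ | $0.5$ | $1/3$ |

### 3.3 Discussion

Eligibility traces and fast mixing both lower the exponent, but it remains positive whenever $\lambda<1$ and $\gamma r>0$.

The worst-case bases are very poorly scaled, and Theorem 2.2 shows that they have to be. If $\operatorname{cond}\bar A(\varpi)$ is bounded and $b$ is fixed, then $O(1+\kappa_*\tau)$ samples suffice in every dimension.

## 4 Conclusions

A baseline inherits the stability of the steady-state distribution well before it gives an accurate estimate of the mean feature vector. The number of states required is governed by the sector angle of the TD operator.

Three questions remain. We have not shown that the dependence on the condition number is sharp. The two parts of Theorem 2.4 match in $d$ but not in $\delta$. Finally, the baseline in Theorem 2.4(i) is constructed using the model, and it would be useful to learn one from data.

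## A Appendices

The Euclidean norm is written $|\cdot|$. Positive constants $c,C$ may change from line to line. They depend only on $b$ in A.1–A.4, and only on $b$ and $\tau$ afterwards.

### A.1 Sectors and a stability criterion

**Proof of Proposition 2.1** The function $\ell$ maps $\{|w|\le r\}$ onto the disc with real diameter $[\ell(r),\ell(-r)]$. Let $z_0$ be its center and $\rho$ its radius. Von Neumann's inequality gives $\|\mathcal L-z_0I\|\le\rho$ on the zero-mean functions. Hence $\langle g,\mathcal Lg\rangle/\|g\|^2$ lies in this disc. Direct calculation gives $z_0-\rho=1/\tau$ and $\rho/z_0=\sin\pi b$. If $P$ is reversible, then $\mathcal L$ is self-adjoint and the imaginary part vanishes. ∎

Write $W_s=(W+W^\top)/2$. Call a real matrix $W$ *sectorial* if $W_s>0$ and $|\arg v^*Wv|\le\pi b$ for all complex $v\ne0$. Equivalently, $W=W_s^{1/2}(I+J)W_s^{1/2}$ with $J$ skew-symmetric and $\|J\|\le\tan\pi b$.

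Put $K=\sec\pi b$, so that $\|I+J\|\le K$. The inverse of a sectorial matrix is sectorial. Its symmetric part is $W_s^{-1/2}(I+J^\top J)^{-1}W_s^{-1/2}$, and therefore
$$\|W_s^{-1}\|\le K^2\|W^{-1}\|. \tag{4}$$

Let $L=-\bar A(\varpi)$. For $\theta\in\mathbb C^d$, put $g=\theta^\top\psi$ and $\tilde g=g-\varpi(g)$. Then
$$\theta^*L\theta=\langle\tilde g,\mathcal L\tilde g\rangle+(\ell(1)+\kappa)|\varpi(g)|^2. \tag{5}$$
By (A1) and (A2$^\bullet$), $L$ is sectorial. Define $T=L_s^{-1}$ and
$$M=T^{1/2}LT^{1/2},\qquad u=\sqrt{\ell(1)+\kappa}\;T^{1/2}\bar\psi,\qquad x(z)=\tau^{-1/2}T^{1/2}(\psi(z)-\bar\psi).$$
Then $M$ is sectorial with $M_s=I$, and (5) gives
$$|u|\le1,\qquad \varpi(x)=0,\qquad \varpi(xx^\top)\le I. \tag{6}$$

For $\operatorname{Re}s\ge0$ let $R(s)=(sT+M)^{-1}$ and $F(s)=R(s)u$. Since $M_s=I$, we have $\|R(s)\|\le1$. The matrix determinant lemma gives
$$\det(sI-\bar A(\mu))=\det(sI+L)\,\big[1+\sqrt{\kappa_*\tau}\;\mu(x)^\top F(s)\big]. \tag{7}$$

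Consider the curve $\mathcal C=\{F(i\omega):0\le\omega\le\infty\}$, where $F(i\infty)=0$. It lies in the unit ball. For $y\in\mathbb R^d$ put $\|y\|_{\mathcal C}=\sup_{v\in\mathcal C}|y^\top v|$. By conjugate symmetry and the maximum principle, $|y^\top F(s)|\le\|y\|_{\mathcal C}$ whenever $\operatorname{Re}s\ge0$. Thus
$$\sqrt{\kappa_*\tau}\,\|\mu(x)\|_{\mathcal C}<1\quad\Longrightarrow\quad\bar A(\mu)\text{ is Hurwitz}. \tag{8}$$

The crude bound $\|y\|_{\mathcal C}\le|y|$ gives failure probability at most $\kappa_*\tau d/m$. To improve on it we show that $\mathcal C$ has small covering numbers.

### A.2 Covering the curve

**Lemma A.1.** *If $V$ is an $N\times N$ sectorial triangular matrix with unit diagonal, then $\|V^{-1}\|\le CN^{2b}$.*

**Proof** If $b=0$, then $V$ is symmetric, so $V=I$. Otherwise let
$$\phi(w)=\frac{1-w^{1/(2b)}}{1+w^{1/(2b)}},\qquad \Big(\frac{1+z}{1-z}\Big)^{2b}=\sum_{k\ge0}a_kz^k .$$
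The function $\phi$ is holomorphic near the numerical range of $V$, and $|\phi|\le1$ on that range. The $a_k$ are nonnegative, being the Taylor coefficients of $\exp(4b\operatorname{artanh}z)$.

The function $f=\sum_{k<N}a_k\phi^k$ satisfies $f(w)=1/w+O((w-1)^N)$ near $w=1$. Since $(V-I)^N=0$, it follows that $f(V)=V^{-1}$.

By [5], $\|f(V)\|$ is at most $1+\sqrt2$ times the maximum of $|f|$ on the numerical range of $V$. For $N\ge2$ and $z=1-1/N$, this maximum is at most
$$\sum_{k<N}a_k\le z^{-(N-1)}\Big(\frac{1+z}{1-z}\Big)^{2b}\le e(2N)^{2b}.$$
The case $N=1$ is trivial. ∎

**Lemma A.2.** *Let $t_1>\dots>t_N\ge0$, $f_0=0$ and $f_j=F(t_j)$. Then $\sum_{j=1}^N|f_j-f_{j-1}|^2\le CN^{2b}$.*

**Proof** Define
$$Y_{jk}=f_j^\top\big(M+\min(t_j,t_k)T\big)f_k,$$
with $Y_{jk}=0$ if either index is zero. For $k\ge j$ we have $Y_{jk}=f_j^\top u$. Hence, for $\varepsilon>0$, the $N\times N$ matrix
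$$W_{jk}=Y_{jk}-Y_{j-1,k}-Y_{j,k-1}+Y_{j-1,k-1}+\varepsilon\mathbf 1\{j=k\}$$
is lower triangular. Its entries sum to $f_N^\top u+N\varepsilon\le1+N\varepsilon$.

The numbers $\min(t_j,t_k)f_j^\top Tf_k$ form the Gram matrix of the functions $\mathbf 1_{(0,t_j)}T^{1/2}f_j$. So, with $\Delta_j=f_j-f_{j-1}$, the matrix $W$ is the sum of $[\Delta_j^\top M\Delta_k]$, a real Gram matrix, and $\varepsilon I$. It is therefore sectorial, and $W_{jj}\ge|\Delta_j|^2$.

Put $w_j=\sqrt{W_{jj}}$ and $V_{jk}=W_{jk}/(w_jw_k)$. By (4) and Lemma A.1,
$$\sum_j|\Delta_j|^2\le|w|^2\le\|V_s^{-1}\|\,w^\top Vw\le CN^{2b}(1+N\varepsilon).$$
Let $\varepsilon\downarrow0$. ∎

**Lemma A.3.** *Let $D_0=1+\log\operatorname{cond}L$. For each $k\ge0$ there is a set $\mathcal C_k\subset\mathcal C$ of at most $2^k$ points, with $\mathcal C_0=\{0\}$, such that every point of $\mathcal C$ is within distance*
$$\epsilon_k=C\min\{2^{-k(1/2-b)},\ D_0^{1/2+b}2^{-k}\}$$
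*of $\mathcal C_k$.*

**Proof** We first pass from the real to the imaginary axis. We have $\|sR(s)T\|=\|I-R(s)M\|\le2K$. So for $t\ge0$ the matrix $\Theta(s,t)=R(s)(tT+M)$ has norm at most $K+2Kt/|s|$.

With $X=M^{-1}T$ we have $F(s)=(I+sX)^{-1}M^{-1}u$ and $\Theta(s,t)=(I+sX)^{-1}(I+tX)$. Functions of $X$ commute, so the divided differences of $F$ satisfy
$$F[s,s']=\Theta(s,t)\,\Theta(s',t')\,F[t,t'].$$
For $t,t'>0$ this gives
$$|F(it)-F(it')|\le9K^2|F(t)-F(t')|, \tag{9}$$
$$|F'(i\omega)|\le15K^2\,|F(2t)-F(t)|/t,\qquad t\le\omega\le2t. \tag{10}$$
By continuity, (9) extends to the endpoints $0$ and $\infty$.

*First bound.* Follow the curve from $\omega=\infty$ down to $0$. Mark the starting point, and mark a new point whenever the distance from the last mark reaches $\epsilon$. If there are at least $N$ marks after the first, then (9) and Lemma A.2 give $N\epsilon^2\le CN^{2b}$. So when $\epsilon$ is a large enough multiple of $N^{b-1/2}$, there are at most $N$ marks in total. They form an $\epsilon$-net. Take $N=2^k$.

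*Second bound.* It suffices to show that $\mathcal C$ has length at most $CD_0^{1/2+b}$. Put $t_-=1/\|T\|$ and $t_+=\|T^{-1}\|$. Since $F'=-RTRu$,
$$|F'(i\omega)|\le\min\{1/t_-,\ 4K^2t_+/\omega^2\}.$$
Hence the portions $\omega\le t_-$ and $\omega\ge t_+$ have length at most $C$.

By (4), $t_+/t_-\le K^2\operatorname{cond}L$. So $[t_-,t_+]$ is covered by $n\le CD_0$ consecutive intervals of the form $[t,2t]$. By (10), Cauchy–Schwarz and Lemma A.2, the remaining length is at most $Cn^{1/2+b}$. ∎

### A.3 Proof of Theorem 2.2

For $k\ge1$, assign to each $v\in\mathcal C_k$ a nearest point $v^-\in\mathcal C_{k-1}$, called its parent. Put $H_k(y)=\max_{v\in\mathcal C_k}|y^\top(v-v^-)|$. Following parents down to the origin, and using $\epsilon_k\to0$, gives
$$\|y\|_{\mathcal C}\le\sum_{k\ge1}H_k(y).$$

Suppose $y$ is random with $\mathsf E[yy^\top]\le I$. We may bound $H_k^2$ by the sum of its at most $2^k$ squared terms, or by $\epsilon_{k-1}^2|y|^2$. Therefore
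$$\big(\mathsf E[H_k(y)^2]\big)^{1/2}\le\min(2^k,d)^{1/2}\epsilon_{k-1}\le h_k:=C\min\{2^{kb},\ \sqrt D\,2^{-k(1/2-b)}\}. \tag{11}$$
When $D=D_0$ and $2^k\ge D$, the last step uses the second bound in Lemma A.3 and $D^b\le2^{kb}$.

Splitting the sum at $2^k=D$ gives $\sum_kh_k\le C\Lambda_b(D)$. By (3) and (6), this applies to $y=\sqrt m\,\mu(x)$, so
$$\mathsf E\big[\|\mu(x)\|_{\mathcal C}^2\big]\le C\Lambda_b(D)^2/m .$$
Markov's inequality and (8) give the theorem. ∎

### A.4 Proof of Theorem 2.4(i)

We discard a small set of states and sample from the rest. Write $\Lambda=\Lambda_b(D)$.

*Grouping the levels.* We use doubly exponential net sizes, as in [14]. Let $k_j=2^j-1$. For $j\ge1$, let $\mathcal V_j$ be the set of differences between a point of $\mathcal C_{k_j}$ and its ancestor in $\mathcal C_{k_{j-1}}$. It has at most $2^{k_j}$ elements, each of norm at most $C2^{-k_{j-1}(1/2-b)}$. Put
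$$\tilde H_j(y)=\max_{v\in\mathcal V_j}|y^\top v|,\qquad \tilde h_j=\sum_{k_{j-1}<k\le k_j}h_k,\qquad \Xi=\sum_{j\ge1}\tilde h_j^{2/3}.$$
Then $\|y\|_{\mathcal C}\le\sum_j\tilde H_j(y)$, and $\varpi(\tilde H_j(x)^2)\le\tilde h_j^2$ by (11).

We claim that $\Xi\le C\Lambda^{2/3}$. If $b>0$, then $\Xi\le\sum_kh_k^{2/3}\le CD^{2b/3}$. If $b=0$, use $\tilde h_j\le C2^j$ for the indices with $k_{j-1}\le\log_2D$. These contribute a geometric sum bounded by $C\Lambda^{2/3}$. The other indices contribute at most $\sum_{k>\log_2D}h_k^{2/3}\le C$.

*Discarding states.* Let $0<\eta\le1/2$ and $m=\lceil C_2\Lambda/\eta^2\rceil$, where $C_2$ is a large constant. Put $w_j=\tilde h_j^{2/3}/\Xi+2^{-j}$, so that $\sum_jw_j=2$. Define
$$\mathcal G=\{z:\ \tilde H_j(x(z))\le\eta mw_j\text{ for all }j\}.$$
Markov's inequality gives $\varpi(\mathcal G^c)\le\Xi^3/(\eta m)^2\le\eta^2$. Let $\bar x$ be the mean of $x$ under $\varpi(\cdot\mid\mathcal G)$. By (6) and Cauchy–Schwarz, $|\bar x|\le\eta/(1-\eta^2)\le2\eta$.

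*Sampling.* Let $\mu$ be the empirical pmf of $m$ independent draws from $\varpi(\cdot\mid\mathcal G)$. For i.i.d. centered real variables with $|\xi_l|\le\rho$, and any $q>0$, Bennett's inequality [3] implies
$$\mathsf P\Big\{\Big|\sum_{l\le m}\xi_l\Big|\ge q\rho\Big\}\le2\Big(\frac{e\,m\,\mathsf E[\xi_1^2]}{q\rho^2}\Big)^q .$$
Apply this to the real and imaginary parts of $(x-\bar x)^\top v$ for $v\in\mathcal V_j$, with $\rho=2\eta mw_j$ and $q=3/(1-2b)$. The variances are at most $2|v|^2$. Since $k_j=2k_{j-1}+1$, the failure probabilities sum to at most
$$\sum_{j\ge1}4\cdot2^{k_j}\,2^{-3k_{j-1}}\Big(\frac{C4^j}{\eta^2m}\Big)^q\le\frac{C}{(\eta^2m)^q},$$
which is less than $1$ if $C_2$ is large.

So some realization satisfies $\tilde H_j(\mu(x)-\bar x)\le4q\eta w_j$ for all $j$. For this realization, $\|\mu(x)\|_{\mathcal C}\le(2+8q)\eta$. Take $\eta^{-1}=(2+8q)\sqrt{1+\kappa_*\tau}$ and apply (8). ∎

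### A.5 A family of unstable models

Let $b$ and $\tau$ be given by (2), let $d\ge3$, and write $\Lambda=\Lambda_b(d)$ and $t_j=j/d$. The state will have two components: a spike that is redrawn at every step, and a bounded complex vector that rotates.

We first choose the rotation. If $b=0$, put $\nu=0$ and $a=0$. If $b>0$, the disc $\ell(\{|w|\le r\})$ touches the ray of argument $-\pi b$. So we may choose $\nu$ with $0<|\nu|<r$, such that $\nu/|\nu|$ is a root of unity and
$$\ell(\nu)=|\ell(\nu)|e^{-i\pi a},\qquad 0<a\le b,\qquad d^a\ge d^b/2 .$$
In both cases $|\ell(\nu)|\ge1/\tau$.

**Lemma A.4.** *There are a positive definite Hermitian $d\times d$ matrix $G$ and a centered, finitely valued random vector $\sigma\in\mathbb R^d$ such that:*

(a) *$\Gamma_{jk}:=\operatorname{Re}(e^{-i\pi a}G_{jk})$ satisfies $\Gamma_{jk}=\Gamma_{jj}$ for $k\ge j$;*

(b) *$G_{jj}\le C$ and $G_{jj}+G_{kk}-2\operatorname{Re}G_{jk}\le C|t_j-t_k|^{1-2b}$;*

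(c) *$\mathsf E[\sigma\sigma^\top]\le G$;*

(d) *every value of $\sigma$ has $\max_j\sigma_j\le1$ and $\min_j\sigma_j\le-c_0\Lambda$, where $c_0>0$ is an absolute constant.*

**Proof** Let $\iota$ be uniform on $\{1,\dots,d\}$.

*Case $b>0$.* Define
$$G_{jk}=\int_0^\infty(e^{-i\xi t_j}-1)(e^{i\xi t_k}-1)\,\xi^{2a-2}\,d\xi,\qquad \sigma_j=\frac{d^a}{4}\Big(\frac1d-\mathbf 1\{\iota=j\}\Big).$$
Property (d) is immediate. Property (b) follows by scaling, since for $0\le t\le1$,
$$\int_0^\infty|e^{i\xi t}-1|^2\xi^{2a-2}\,d\xi\le\Big(1+\frac4{1-2b}\Big)t^{1-2b}.$$

For (a), let $k\ge j$. Then
$$G_{jk}-G_{jj}=\int_0^\infty(1-e^{i\xi t_j})(e^{i\xi(t_k-t_j)}-1)\,\xi^{2a-2}\,d\xi .$$
In the first quadrant the integrand is holomorphic, bounded near $0$, and $O(|\xi|^{2a-2})$ at infinity. Since $a<1/2$, we may rotate the contour to the positive imaginary axis. The integral is then a real multiple of $ie^{i\pi a}$, which proves (a).

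For (c), restrict the integral to $[0,2\pi d]$, where the functions $1,e^{i\xi t_1},\dots,e^{i\xi t_d}$ are orthogonal. This gives $G\ge(2\pi d)^{2a-1}I$. On the other hand, $\mathsf E[\sigma\sigma^\top]\le d^{2a-1}I/16$.

*Case $b=0$.* Define
$$G_{jk}=1+\min(t_j,t_k),\qquad \sigma_j=-\frac15\sum_{1\le l<d/2}\frac{\cos(2\pi l(j-\iota)/d)}{l}.$$
Properties (a) and (b) are immediate. Young's inequality [17] states that $\sum_{l\le n}\cos(lt)/l\ge-1$ for all $n$ and $t$, so $\sigma_j\le1/5$. Taking $j=\iota$ gives the other half of (d).

For (c), take $v\in\mathbb R^d$ and put $\hat v_l=\sum_jv_je^{2\pi ilt_j}$ and $\chi(t)=\sum_{j:t_j>t}v_j$. Then $v^\top Gv=(\sum_jv_j)^2+\int_0^1\chi^2$, and
$$\frac{\hat v_l}{l}=\frac1l\sum_jv_j+2\pi i\int_0^1\chi(t)e^{2\pi ilt}\,dt .$$
Orthogonality in $\iota$, Bessel's inequality and Cauchy–Schwarz give
$$\mathsf E[(v^\top\sigma)^2]=\frac1{50}\sum_{1\le l<d/2}\frac{|\hat v_l|^2}{l^2}\le\frac1{50}\Big(\frac{\pi^2}{6}+2\pi^2\Big)v^\top Gv\le v^\top Gv .\qquad∎$$

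**Lemma A.5.** *There is a finitely valued random vector $y\in\mathbb C^d$ with $\max_j|y_j|\le C$ and*
$$\mathsf E[\bar yy^\top]=G-\mathsf E[\sigma\sigma^\top],\qquad \mathsf E[yy^\top]=0 .$$
*Its law is symmetric and, if $\nu\ne0$, invariant under multiplication by $\nu/|\nu|$.*

**Proof** Let $0\le G'\le G$, and let $\xi$ be a centered complex Gaussian vector with $\mathsf E[\bar\xi\xi^\top]=G'$. By Lemma A.4(b), the covering numbers of the index set in the metric of $\xi$ are at most $1+C\epsilon^{-2/(1-2b)}$. Dudley's entropy bound [14] therefore gives $\mathsf E[\max_j|\xi_j|]\le C$, uniformly in $d$ and $G'$.

Choose a constant $\rho$ such that the event $\mathcal E=\{\max_j|\xi_j|>\rho\}$ has probability at most $1/12$. Cauchy–Schwarz and the Gaussian fourth moment bound give
$$\mathsf E\big[|v^\top\xi|^2\mathbf 1_{\mathcal E}\big]\le\sqrt{3/12}\;v^*G'v=\tfrac12v^*G'v,\qquad v\in\mathbb C^d .$$

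Let $\mathcal K$ be the convex hull of $\{\bar yy^\top:\max_j|y_j|\le\rho\}$. It is compact and contains $0$. We have shown that $G'\in\mathcal K+G''/2$ for some $0\le G''\le G$. Iterating gives $G'\in2\mathcal K$.

Apply this to $G'=G-\mathsf E[\sigma\sigma^\top]$. We obtain a finitely valued vector with $\mathsf E[\bar yy^\top]=G'$ and coordinates bounded by $\sqrt2\rho$. Multiply it by an independent uniform $n$th root of unity, where $n\ge4$ is even and, if $\nu\neq0$, is a multiple of the order of $\nu/|\nu|$. This gives the remaining properties. ∎

**The chain** Fix $p\in(0,1]$. Let $\sigma^p$ equal $\sigma/\sqrt p$ with probability $p$, and $0$ otherwise. The state is $(\sigma^p,y)$, and $\varpi$ is the product law. The two components move independently:

- The first is redrawn from its law at every step.
- The second is multiplied by $\nu/|\nu|$ with probability $|\nu|$, and is redrawn otherwise.

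Since $|\nu|<1$, all transition probabilities are positive, so (A0) holds. The pmf $\varpi$ is invariant. On zero-mean functions, $P$ is $|\nu|$ times a contraction, so (A2) holds. Moreover $P\sigma^p_j=0$ and $Py_j=\nu y_j$.

**The basis** Define the zero-mean functions
$$S_j=\sqrt{\cos\pi a}\;\sigma^p_j+\sqrt{2/|\ell(\nu)|}\;\operatorname{Re}y_j .$$
We have $\mathcal L\sigma^p_k=\sigma^p_k$ and $\mathcal L\operatorname{Re}y_k=\operatorname{Re}(\ell(\nu)y_k)$. Hence Lemma A.5 gives
$$\langle S_j,\mathcal LS_k\rangle=\cos(\pi a)\,\mathsf E[\sigma_j\sigma_k]+\operatorname{Re}\big(e^{-i\pi a}\mathsf E[\bar y_jy_k]\big)=\Gamma_{jk}.$$

For real $v\ne0$ we have $v^\top\Gamma v=\cos(\pi a)\,v^\top Gv>0$. So the $S_j$ are linearly independent, and every leading $k\times k$ block $\Gamma_{[k]}$ has positive determinant. The basis is
$$\psi_j=\varepsilon^j\Big(S_j+\frac{\Gamma_{jj}}{\sqrt{\ell(1)+\kappa}}\Big),\qquad 1\le j\le d .$$
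Its covariance is positive definite, so (A1) holds.

**Proposition A.6.** *There is a constant $C_1$ such that the following holds for all sufficiently small $\varepsilon>0$. If a pmf $\mu$ satisfies*
$$\min_k\mu(S_k)\le-C_1/\sqrt{\kappa_*}, \tag{12}$$
*then $\bar A(\mu)$ has an eigenvalue with positive real part.*

**Proof** Let $\beta_j=\Gamma_{jj}$. By (1), $-\bar A(\mu)=\operatorname{diag}(\varepsilon^j)\,\Omega\operatorname{diag}(\varepsilon^j)$, where
$$\Omega=\Gamma+\beta\big(\beta+\sqrt{\kappa_*}\,\mu(S)\big)^\top .$$
By Lemma A.4(a), the first $k$ entries of $\beta$ form the last column of $\Gamma_{[k]}$. The determinant lemma therefore gives
$$\det\Omega_{[k]}=\det\Gamma_{[k]}\,\big(1+\Gamma_{kk}+\sqrt{\kappa_*}\,\mu(S_k)\big).$$
By Lemma A.4(b) we may take $C_1\ge2+\max_k\Gamma_{kk}$. Then (12) implies $\det\Omega_{[k]}\le-\det\Gamma_{[k]}<0$ for some $k$.

The coefficient of $s^{d-k}$ in $\det(sI-\bar A(\mu))$ is the sum of the $k\times k$ principal minors of $-\bar A(\mu)$. It equals
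$$\varepsilon^{k(k+1)}\big(\det\Omega_{[k]}+O(\varepsilon^2)\big),$$
uniformly in $\mu$, since the state space is finite. For small $\varepsilon$ this coefficient is negative. But a monic real polynomial with all its roots in the closed left half plane has nonnegative coefficients. ∎

### A.6 Proofs of Theorems 2.3 and 2.4(ii)

**Proof of Theorem 2.3** The upper bound follows from Theorem 2.2 and Proposition 2.1. For the lower bounds, draw $m$ independent states from the model of A.5.

Let $N$ be the number of draws with $\sigma^p\ne0$. If $N\ge1$, let $k$ be a coordinate at which the first such draw attains its minimum; otherwise let $k=1$. By Lemma A.4(d), on the event $N\ge1$,
$$\mu(\sigma_k^p)\le\frac{-c_0\Lambda+N-1}{m\sqrt p}. \tag{13}$$
Conditionally on the first components of all the draws, $\mu(\operatorname{Re}y_k)$ is symmetric with variance at most $C/m$.

(i) Choose $p$ so that
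$$mp=\min\Big\{1,\ \frac{c_0^2\cos\pi b}{C_1^2}\cdot\frac{\kappa_*\Lambda^2}{m}\Big\}.$$
On the event $\{N=1,\ \mu(\operatorname{Re}y_k)\le0\}$, inequality (13) implies (12). Since $p\le1/m$, this event has probability at least $\frac12mp(1-p)^{m-1}\ge mp/(2e)$.

(ii) Fix $w>0$ and take $p=\min(1,w/m)$. Then $\mathsf P\{N=0\}\le e^{-w}$ and $\mathsf E[N]\le w$. So $1\le N\le c_0\Lambda/2$ with probability at least $1-e^{-w}-o(1)$. On this event (13) gives
$$\sqrt m\,\mu(\sigma_k^p)\le-\frac{c_0\Lambda}{2\sqrt w}.$$
The variable $\sqrt m\,\mu(\operatorname{Re}y_k)$ has bounded second moment, while $\Lambda\to\infty$ and $\sqrt m=o(\Lambda)$. Hence (12) holds with probability at least $1-e^{-w}-o(1)$. Let $w\to\infty$. ∎

**Proof of Theorem 2.4(ii)** Take $p=1$, so that every state carries a spike. Let $\mu$ be supported on $m$ states. One of them has weight at least $1/m$; let $k$ be a coordinate at which its spike attains its minimum.

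By Lemma A.4(d), $\mu(\sigma_k)\le1-c_0\Lambda/m$. Since $y$ is bounded, it follows that $\mu(S_k)\le C-c\Lambda/m$. Thus (12) holds whenever $m$ is at most a sufficiently small constant multiple of $\Lambda/(1+\kappa_*^{-1/2})$. ∎
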